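# Typed Summation Is Complete for Analytic Federated Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

A typed federated program lets clients add up functions of single records and lets a server choose the next functions from the totals. We prove that, for every statistic depending analytically on the empirical distribution, such programs are as expressive as arbitrary interaction with sublinear communication. Suppose that two clients with $n$ records each can compute the statistic exactly by exchanging $o(n)$ real numbers, using piecewise differentiable messages. Then one typed program computes it on every dataset and every federation, with summation as its only merge, a fixed number of rounds, and fixed-dimensional state. Its message dimension is polynomial in the optimal two-client cost. Consequently, the cost of an analytic statistic is either bounded or, for infinitely many $n$, within a constant factor of the cost of transmitting the data. Two invariants of the second derivative determine which case holds. The result covers centralized tensor programs with any number of record axes, including analytic kernel methods and softmax attention.

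## 1 Introduction

Federated systems are built around summation. Each client evaluates a function on its records, and the server learns the total. This is also the operation that secure aggregation protects (Bonawitz et al., 2017). An analyst, however, starts from a statistic of the pooled data. Its definition may compare all pairs of records, invert a kernel matrix, or solve an estimating equation.

Mailis et al. (2026) ask which computations can pass through shared state of fixed dimension. They introduce a tensor language whose types track the record axis, and they show that its programs factor through such state in every round. Their converse assumes that the encoders and merges already have typed form. It therefore does not say which statistics have a typed program. Nor does it say whether a statistic without one could still be computed cheaply through nonlinear summaries, local optimization, or private client memory.

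This paper answers both questions for analytic statistics. **An analytic statistic has a protocol with sublinear communication if and only if it has a typed program that uses only sums.**

**Why a converse matters.** A type error concerns one expression for a statistic. Our theorem concerns the statistic itself. If no reformulation by typed sums exists, then no choice of merge operation, client state, or number of rounds gives sublinear communication. The hypothesis is weak: it involves only two clients, and the protocols for different sample sizes may be unrelated. The conclusion is one program for all sample sizes and partitions, including degenerate datasets.

**Contributions.**

1. *Completeness and a gap theorem.* Communication $o(n)$ implies bounded communication and a typed sum program. If the asymptotic two-client cost is $C$, the program has at most $C+1$ rounds and sums $O(C^7)$ coordinates.
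2. *An intrinsic criterion.* There are exactly two obstructions to such a program. The second derivative of the statistic can have unbounded rank. Alternatively, after finitely many means are fixed, its range can take arbitrarily many independent positions.
3. *A normal form.* The functions that clients sum are first and second derivatives of the centralized statistic, taken at synthetic datasets of bounded size.

**Scope.** We study exact computation and count real coordinates, as Mailis et al. do. Computation at the server is unrestricted. The statistic must be an analytic function of the empirical distribution on a connected record domain. The competing protocols need not be analytic, or even continuous.

**Paper structure.** Section 2 gives the definitions, Section 3 the theorem and its four components, and Section 4 the consequences. Section 5 discusses limitations. Appendix A reviews earlier work, and Appendices B–F contain the proofs.

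## 2 Statistics, programs, and protocols

### 2.1 Analytic statistics

Records lie in a nonempty connected open set $\mathcal X\subseteq\mathbb R^d$. All measures in this paper have finite support. Let $\mathcal P$ be the set of probability measures on $\mathcal X$, and write $\nu(\xi)=\int\xi\,d\nu$. A dataset $x\in\mathcal X^N$ has empirical distribution $\mu_x=N^{-1}\sum_i\delta_{x_i}$.

**Definition 1 (Analytic statistic).** A map $F:\mathcal P\to\mathbb R$ is an analytic statistic if, for every $N$, the function
$$(w,x)\longmapsto F\Big(\sum_{i=1}^N w_i\delta_{x_i}\Big)$$
extends real-analytically to a neighborhood of $\Delta_N\times\mathcal X^N$. Here $\Delta_N$ is the closed probability simplex.

**Example 1 (Centralized tensor expressions).** Form expressions from coordinates of records $x_i,x_j,\dots$, analytic maps, and averages over any record index. Interpret averages as integrals against $\mu$. Require each analytic map to be applied within its open domain, for all $\mu$ and all records. By induction on the expression, an expression without free indices is an analytic statistic. This includes mean-pooled networks of softmax attention layers with analytic activations.

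Other analytic statistics are $\log\det(I+K\operatorname{diag}w)$, where $K$ is the matrix of an analytic positive semidefinite kernel, and minimizers of convex empirical risks with analytic loss and nondegenerate minima.

Extend $F$ to positive measures by $F(c\mu)=cF(\mu)$, and set
$$\ell_\mu(x)=\partial_\alpha F(\mu+\alpha\delta_x)\big|_{0},\qquad H_\mu(x,y)=\partial_\alpha\partial_\beta F(\mu+\alpha\delta_x+\beta\delta_y)\big|_{0}.$$
These functions are jointly analytic in $x$, $y$, and the weights and atoms of $\mu$. We extend $H_\mu$ bilinearly to signed measures, writing $H_\mu(x,v)$ and $H_\mu(v,v')$.

### 2.2 Sum programs and two-client protocols

**Definition 2 (Sum program).** A sum program has a fixed initial state and a fixed number of rounds
$$\theta_{t+1}=h_t\Big(\sum_{i=1}^N\varphi_t(x_i;\theta_t),\ \theta_t\Big).$$
All shapes are independent of $N$. Each $\varphi_t(\cdot\,;\theta)$ is an analytic vector-valued function of one record, and the maps $h_t$ are arbitrary. The *dimension* $D$ is the total number of summed coordinates. The program computes $F$ if its final state is $F(\mu_x)$ for every $N\ge1$ and every $x\in\mathcal X^N$.

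In the terminology of Mailis et al., this is an iterative typed program with input type $\mathsf{Fed}_1((d))$. Its signature is a conservative extension by row-wise and shared-only maps, and its only aggregation is $\operatorname{Sum}_1$.

Some restriction on competing protocols is necessary, since one real number can encode a whole dataset. Call $g:\mathcal X^n\to\mathbb R$ *admissible* if every nonempty $C^1$ submanifold has a nonempty relatively open subset on which $g$ is $C^1$. All $C^1$ functions are admissible. By cell decomposition, so are all functions definable in an o-minimal expansion of the real field (van den Dries, 1998). These include finite compositions of arithmetic, exponentials, comparisons, and sorting.

**Definition 3 (Two-client protocol).** Two clients hold $a,b\in\mathcal X^n$. A protocol of cost $C$ has $C$ steps. At each step, the transcript so far determines a speaker and an admissible function, and the speaker announces the value of that function on its data. The output is a function of the transcript. No regularity in the transcript is required. We write $C_F(n)$ for the least cost of a protocol that always outputs $F((\mu_a+\mu_b)/2)$.

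Sending one dataset gives $C_F(n)\le dn+1$. A sum program gives $C_F(n)\le2D$.

### 2.3 Slices, rank, and width

After several rounds, the server knows finitely many means. The next definition describes the distributions that remain possible.

**Definition 4 (Slice).** Let $W$ be a finite-dimensional space of analytic functions containing the constants, and let $\mu\in\mathcal P$. The associated slice is
$$\Sigma=\{\nu\in\mathcal P:\ \nu(\xi)=\mu(\xi)\text{ for all }\xi\in W\}.$$
A set *separates* $W$ if no nonzero member of $W$ vanishes on all of it. The slice is *interior* if the support of one of its members separates $W$.

**Definition 5 (Rank and width).** Let $T$ be the span of the differences of members of $\Sigma$. For $\nu\in\Sigma$, define the space of linear forms
$$N_\nu=\{H_\nu(\cdot,v)|_T:\ v\in T\}\subseteq T^*.$$
The *rank* of $\Sigma$ is $s=\sup_\nu\dim N_\nu$. If $0<s<\infty$, members $\nu_1,\dots,\nu_k$ are *independent* when
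$$\dim(N_{\nu_1}+\dots+N_{\nu_k})=ks.$$
The *width* of $\Sigma$ is the supremum of such $k$. A slice of rank zero has width zero. The *rank of $F$*, denoted by $r$, is the rank of the slice $\mathcal P$.

Every slice has rank at most $r$. When $r$ is finite, we put $R=r(r+1)/2$.

## 3 Completeness of typed summation

### 3.1 The characterization

**Theorem 1 (Completeness).** *For an analytic statistic $F$, the following are equivalent.*

1. *A sum program computes $F$.*
2. *$C_F(n)=o(n)$.*
3. *$C:=\liminf_n C_F(n)$ is finite.*
4. *The rank $r$ is finite, and every interior slice has finite width.*

*In this case $r\le C$, and the program can be chosen with at most $r+1$ rounds and dimension*
$$D\le 2+R+R^2+CR^3.$$

The equivalence extends to vector-valued statistics by treating their coordinates in parallel.

### 3.2 The two obstructions

**Proposition 1 (Rank obstruction).** *One has $r\le\liminf_nC_F(n)$. If $r=\infty$, then $C_F(n)\ge n/2$ for infinitely many $n$.*

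The first assertion follows from the mixed-Hessian bound of Abelson (1980). The second requires a rigidity statement: when the number of records doubles, a small mixed-Hessian rank either does not grow or becomes linear in the number of records.

**Proposition 2 (Width obstruction).** *Let $\Sigma$ be an interior slice, defined by $W$, with rank $0<s<\infty$. There is $n_0$ such that $C_F(n)\ge k$ whenever $n\ge n_0$, the integer $k$ is at most the width of $\Sigma$, and*
$$ks+\dim W-1\le\lfloor n/2\rfloor.$$

On such a slice, $F$ is locally a critical value of an empirical risk with $s$ parameters. After each message, an adversary uses the other client's data to move the critical point away from what the messages have revealed.

### 3.3 Construction of the program

Proposition 2 concerns one interior slice at a time. A program needs a single bound for all slices, including those reached on degenerate data.

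**Proposition 3 (Uniform width).** *Suppose that $r<\infty$ and that every interior slice has finite width. Then some $K<\infty$ bounds the width of every slice. If all interior slices have width at most $C$, one can take $K=1+R+CR^2$.*

The program starts from $\Sigma=\mathcal P$ and repeats the following round.

- If $\Sigma$ has rank $s>0$, the server chooses a maximal independent family $\nu_1,\dots,\nu_k\in\Sigma$ and bases $H_{\nu_i}(\cdot,v_{ij})$ of the spaces $N_{\nu_i}$. It requests the means of these $ks$ functions and restricts $\Sigma$ accordingly.
- If $\Sigma$ has rank zero, the server chooses any $\nu\in\Sigma$, requests the mean of $\ell_\nu$, and outputs it.

**Proposition 4 (Normal form).** *If $r<\infty$ and every slice has width at most $K$, this procedure is a sum program for $F$. It has at most $r+1$ rounds and dimension at most $D=2+KR$. Apart from the count, each summed function can be evaluated by differentiating $F$ at most twice in the weights, on a dataset of at most $3D+1$ records.*

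**Example 2 (Two rounds).** Let $d=1$ and $F(\mu)=\mu(e^{mx})$, where $m=\mu(x)$. For $m\ne0$, the space $N_\mu$ is spanned by $x$ and $xe^{mx}$. Any two such planes share $x$, so $\mathcal P$ has rank two and width one. The first round fixes $m$. The remaining slice has rank zero, and the second round returns $F$.

## 4 Consequences for tensor programs and learning

**Corollary 1 (Elimination of record axes).** *Every centralized tensor expression of Example 1 without free indices is either equivalent to a sum program or satisfies $\limsup_n C_F(n)/n>0$.*

**Corollary 2 (Elimination of client state).** *Consider a deterministic federated algorithm with admissible messages, which may use local training, arbitrary merges, and persistent private state. Suppose that it computes an analytic statistic and uploads $o(n)$ coordinates in total from two clients of size $n$. Then a sum program computes the same statistic.*

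**Corollary 3 (Elimination of randomness).** *Theorem 1 remains true if $C_F(n)$ also allows public-coin protocols with the following properties. Each coin value gives a protocol definable in $\mathbb R_{\mathrm{an},\exp}$. The event of returning the exact value is jointly measurable, and it has positive probability on every input.*

Both obstructions occur in learning problems.

**Example 3 (Attention).** For scalar records, mean-pooled softmax attention is
$$F(\mu)=\int\frac{\int ye^{xy}\,d\mu(y)}{\int e^{xy}\,d\mu(y)}\,d\mu(x).$$
Expanding at $\delta_0$ gives $H_{\delta_0}(v,v')=\iint(x+y)e^{xy}\,dv\,dv'$ for $v,v'$ of total mass zero. This kernel has infinite rank, so Proposition 1 applies.

**Example 4 (Robust location).** Let $F(\mu)=\min_t\mu\big(\sqrt{1+(x-t)^2}\big)$ on $\mathcal X=\mathbb R$. If $t$ is the minimizer, then $N_\mu$ is spanned by
$$\psi_t(x)=\frac{x-t}{\sqrt{1+(x-t)^2}}.$$
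Thus $r=1$. The functions $\psi_t$ have distinct complex singularities $t\pm i$, so they are independent modulo constants. The width of $\mathcal P$ is infinite, and $C_F(n)\ge\lfloor n/2\rfloor$ for all large $n$.

## 5 Discussion

For analytic statistics, the two-sorted language of Mailis et al. needs no further merge operation and no sort for private state. It does need derivatives of the statistic among its client-local primitives.

The theorem gives a criterion and a normal form, but no decision procedure or bound on server time. We do not claim that the exponent seven or the number of rounds is optimal. Approximate computation and nonanalytic statistics, such as the median, are not covered. Finally, "infinitely many $n$" in Proposition 1 cannot be replaced by "all large $n$", even with a smaller constant (Appendix F).

## Appendix A. Related work

### A.1 Aggregation and statistical functionals

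Gray et al. (1997) classify aggregates by the size of their intermediate state. Feldman et al. (2006) convert deterministic streaming algorithms for symmetric functions into mergeable ones in a bit model. Their merges are general operations. The Darmois–Koopman–Pitman theorem derives sums from smooth sufficient statistics, without interaction. The derivatives $\ell_\mu$ and $H_\mu$ go back to von Mises (1947).

### A.2 Communication with real numbers

The protocol model and the mixed-Hessian bound are due to Abelson (1980). Luo and Tsitsiklis (1991) go beyond that bound for a root of a polynomial whose coefficients are split between two parties. Their problem is the prototype of our width obstruction. Further lower bounds appear in Luo and Tsitsiklis (1993), Grigoriev (2007), and Blanc et al. (2026). Grigoriev also bounds Hessian ranks through lowest-order terms, a device that we use in Lemma 5.

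### A.3 Linearization of protocols

The closest earlier theorem is that of Hatami, Hosseini, and Lovett (2018). Over $\mathbb F_2$, they convert a deterministic protocol for $f(a+b)$ into a parity decision tree with polynomial overhead. Lowering one complexity measure on all cosets at once is an idea from their work and from Tsang et al. (2013). Li, Nguyen, and Woodruff (2014) and Hosseini, Lovett, and Yaroslavtsev (2018) obtain linear sketches from algorithms that handle long streams or many players.

### A.4 Summary of the distinct contribution

Theorem 1 is a counterpart of the XOR theorem for real data. Here the inputs are datasets, which form a curved subset of an infinite-dimensional space of measures, and the proof uses differential geometry in place of additive combinatorics. We know of no earlier converse of this kind for real-valued protocols, and no earlier version of the gap between bounded and linear cost.

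## Appendix B. Foundational lemmas

We repeatedly use the fact that an analytic matrix on a connected manifold attains its maximal rank on a dense open set.

Homogeneity gives
$$\mu(\ell_\mu)=F(\mu),\qquad H_\mu(\mu,\cdot)=0.\tag{1}$$
Put $f_N(x)=F(\mu_x)$. Move $x_i$ to $x_i+h$, and let $\mu^\tau$ be the segment between the two empirical distributions. The change in $f_N$ is
$$\frac1N\int_0^1\big(\ell_{\mu^\tau}(x_i+h)-\ell_{\mu^\tau}(x_i)\big)\,d\tau.$$
Hence $\partial_{x_i}f_N=N^{-1}\nabla\ell_{\mu_x}(x_i)$. Repeating the argument gives
$$\partial_{x_i}\partial_{x_j}f_N=N^{-2}\,\nabla_1\nabla_2H_{\mu_x}(x_i,x_j)\qquad(i\ne j).\tag{2}$$

The next lemma is classical (Hartman and Nirenberg, 1959). We include a proof of the analytic version.

**Lemma 1 (Affine fibers).** *Let $f$ be real or complex analytic on an open convex set $\Omega$, and let $\nabla^2f$ have maximal rank at $p$. If $q\in\Omega$ and $q-p\in\ker\nabla^2f(p)$, then*
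$$\nabla f(q)=\nabla f(p),\quad f(q)=f(p)+\nabla f(p)(q-p),\quad \ker\nabla^2f(q)=\ker\nabla^2f(p).$$

*Proof.* Near $p$, the map $\nabla f$ is a submersion onto a manifold $Y$. Along its fiber through $p$, the range of the Hessian is the fixed space $T_{\nabla f(p)}Y$. The Hessian is symmetric, so its kernel is fixed as well. This kernel is the tangent space of the fiber, which is therefore locally affine. By analyticity, $\nabla f$ is constant on $\Omega\cap(p+\ker\nabla^2f(p))$. This proves the first two identities.

Near $p$, choose an analytic vector field $\pi(p')\in\ker\nabla^2f(p')$ with $\pi(p)=q-p$. Differentiating $\nabla f(p'+\pi(p'))=\nabla f(p')$ shows that the range of $\nabla^2f(q)$ contains that of $\nabla^2f(p)$. Maximality of the rank gives equality. ∎

**Finite supports.** For a slice $\Sigma$ and a finite set $S\subset\mathcal X$, let $\Sigma_S$ be the compact polytope of members supported in $S$. The statistic is analytic on a convex neighborhood of $\Sigma_S$ in its affine hull. "For large $S$" means for all finite $S$ containing some fixed finite set.

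Any finitely many members of $\Sigma$ and vectors of $T$ lie in $\Sigma_S$ and its direction space for large $S$. Thus a finite rank $s$, and the independence of a given family, are witnessed in $\Sigma_S$ for large $S$. Suppose that $\dim N_\nu=s$, that $\nu'\in\Sigma$, and that $N_\nu$ annihilates $\nu'-\nu$. Applying Lemma 1 for all large $S$, and using (1), gives
$$F(\nu')=\nu'(\ell_\nu),\qquad N_{\nu'}=N_\nu.\tag{3}$$

In an interior slice, small masses can be added anywhere and compensated on a separating support. Hence, for large $S$, some member has support exactly $S$. It follows that $T$ consists of all signed measures annihilating $W$.

**Lemma 2 (Rank reduction).** *Let $\Sigma$ have rank $0<s<\infty$, and let $\nu_1,\dots,\nu_k$ be an independent family that cannot be extended. Fixing the values of the forms in $V=\sum_iN_{\nu_i}$ cuts $\Sigma$ into slices of rank less than $s$.*

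*Proof.* For each $\nu\in\Sigma$, either $\dim N_\nu<s$ or $N_\nu\cap V\ne0$. In both cases, the restrictions of the forms in $N_\nu$ to $V^\perp\subseteq T$ span fewer than $s$ dimensions. The direction space of each new slice lies in $V^\perp$. ∎

**Lemma 3 (Fixing a message).** *Let $g$ be admissible and let $A$ be a $C^1$ submanifold. Every nonempty open subset of $A$ contains a nonempty submanifold, of codimension at most one in $A$, on which $g$ is constant.*

*Proof.* Pass to a connected open subset where $g$ is $C^1$. Either $g$ is constant there, or the implicit function theorem applies at some point. ∎

## Appendix C. Proof of the rank obstruction

For a function $f$ of $N$ records and sets $I,J\subseteq[N]$, let $f_{IJ}$ be the corresponding block of its Hessian. Let $\rho(N)$ be the maximal rank of $(f_N)_{IJ}$ over all datasets and all disjoint $I,J$.

**Lemma 4.** *One has $\min\{\rho(2n),n\}\le C_F(n)$ and $r\le\liminf_N\rho(N)$.*

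*Proof.* Take a protocol of cost $C$ and any product of nonempty open sets of inputs. Applying Lemma 3 at each step gives a product $A\times B$ inside it, of codimension at most $C$, on which the transcript is constant. Then $f_{2n}$ is constant on $A\times B$, so its mixed Hessian vanishes on $T_aA\times T_bB$ and has rank at most $C$ at $(a,b)$. Such points are dense, so the bound holds everywhere. By symmetry, every minor of size at most $n$ of a block with disjoint $I,J$ can be placed across the two clients. This proves the first claim.

Suppose that $H_\mu$ has rank at least $k$ on measures of total mass zero. The values $H_\mu(\delta_y-\delta_{y_0},\delta_z-\delta_{y_0})$ are double path integrals of $\nabla_1\nabla_2H_\mu$. This matrix-valued kernel therefore also has rank at least $k$, witnessed by points $y_1,\dots,y_k$ and $z_1,\dots,z_k$. Form a dataset from these $2k$ points and $N-2k$ copies of atoms of $\mu$, in proportions tending to their weights. By (2) and continuity, $\rho(N)\ge k$ for large $N$. ∎

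**Lemma 5 (Doubling).** *Write $\rho=\rho(N)$ and suppose that $N>4\rho$. Then either $\rho(2N)\le\rho$ or $\rho(2N)\ge N-\rho$.*

*Proof.* Choose a polydisc $\mathbb D\subset\mathbb C^d$, centered in $\mathcal X$, such that $f_{2N}$ extends holomorphically to $\mathbb D^{2N}$. Put $f(x)=f_N(x)=f_{2N}(x,x)$. Passing to the complex domain does not change maximal ranks.

By symmetry, $f_{IJ}$ has generic rank $\rho$ for all disjoint $I,J$ of size $\rho$. Let $\Omega\subseteq\mathbb D^N$ be the set where all these blocks have rank $\rho$. It is the complement of a proper complex analytic subset, so it is connected. It is also invariant under permutations of the records.

*Step 1: a common space of covectors.* On $\Omega$, put $p_i=\partial_{x_i}f$, and let $E_I$ be the span of the components of $dx_i$ and $dp_i$ for $i\in I$. Then
$$\dim E_I=d|I|+\rho\qquad(\rho\le|I|\le N-\rho).$$
Since $E_I+E_J=E_{I\cup J}$, the intersection $E_I\cap E_J$ has dimension $\rho$ whenever $I,J$ are disjoint, $|I|=\rho$, and $\rho\le|J|\le2\rho$. If $J,J'$ have size $\rho$ and avoid $I$, it follows that
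$$E_I\cap E_J=E_I\cap E_{J\cup J'}=E_I\cap E_{J'}.$$
Any two sets of size $\rho$ avoid a common third one. Hence $U=E_I\cap E_J$ is the same holomorphic bundle of rank $\rho$ for all disjoint $I,J$ of size $\rho$.

We claim that
$$\text{a nonzero }\omega\in U\text{ has a nonzero }I\text{-component whenever }|I|=\rho.\tag{4}$$
Suppose that this component vanishes. For $J$ of size $\rho$ disjoint from $I$, write $\omega=\alpha\,dx_J+\beta\,dp_J$. Then $\beta f_{JI}=0$. The matrices $f_{JI}$ and $f_{J,J^c}$ have equal rank, so $\beta f_{J,J^c}=0$, and $\omega$ is supported on $J$. Two disjoint choices of $J$ give $\omega=0$.

By (4), the components of $dx_I$ are independent modulo $U$ whenever $|I|\le N-\rho$. Counting dimensions gives $E_I=U\oplus\langle dx_I\rangle$ for $\rho\le|I|\le N-\rho$. Taking disjoint $I,J$ of size $\rho$ that avoid $i$, we obtain
$$dp_i\in E_{I\cup\{i\}}\cap E_{J\cup\{i\}}=U\oplus\langle dx_i\rangle.\tag{5}$$

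*Step 2: $f$ is a critical value of a sum.* Let $\omega$ be a local section of $U$, and take three disjoint sets $I_1,I_2,I_3$ of size $\rho$. Each $E_{I_l}$ is spanned by exact forms. Modulo $U$, the two-form $d\omega$ therefore lies in the ideal generated by $dx_{I_l}$, for each $l$. These three groups of covectors are jointly independent modulo $U$, and a monomial of degree two cannot involve all three. Thus $d\omega\equiv0$ modulo $U$. By the Frobenius theorem, locally $U=\langle d\theta\rangle$ for a submersion $\theta$ to $\mathbb C^\rho$.

By (5), $p_i=P_i(x_i,\theta)$ for a holomorphic function $P_i$. On a fiber of $\theta$,
$$0=d(df)=\sum_j d_{x_j}P_j\wedge dx_j.$$
Fix $i$ and disjoint $I,J$ of size $\rho$ avoiding $i$. By (4), the fiber has tangent vectors supported on $I\cup\{i\}$ and on $J\cup\{i\}$, with arbitrary $i$th components. Evaluating on such a pair shows that $P_i\,dx_i$ is closed for fixed $\theta$. Hence $P_i=\partial_{x_i}\lambda_i(x_i,\theta)$ for a holomorphic $\lambda_i$.

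The difference $f-\sum_i\lambda_i$ depends only on $\theta$, and we absorb it into $\lambda_1$. With $L(x,\theta)=\sum_i\lambda_i(x_i,\theta)$, we get
$$f(x)=L(x,\theta(x)),\qquad L_\theta(x,\theta(x))=0.$$
Differentiation gives $f_{IJ}=-\theta_{x_I}^{\top}L_{\theta\theta}\,\theta_{x_J}$ for disjoint $I,J$, so $L_{\theta\theta}$ is invertible. The germ of $L$ is unique up to a change of the coordinate $\theta$. Indeed, $f$ and $\theta$ determine each $P_i$, and the first displayed identity fixes the remaining function of $\theta$.

*Step 3: splitting the records.* For $(x,x')$ near $(c,c)$ with $c\in\Omega$, let $g(x,x')$ be the value of
$$\theta\longmapsto\tfrac12\big(L(x,\theta)+L(x',\theta)\big)$$
at its critical point near $\theta(c)$. Then $g(x,x)=f(x)$, and $g$ is unchanged when any $x_i$ is swapped with $x_i'$. Its Hessian is a block-diagonal matrix plus a matrix of rank at most $\rho$. By uniqueness of $L$, the germs of $g$ agree along the diagonal and respect simultaneous permutations of $x$ and $x'$.

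Set
$$G(c,z)=(f_{2N}-g)(c+z,c-z).$$
This function vanishes at $z=0$ and is even in each block $z_i$. Its Taylor coefficients in $z$ are holomorphic on $\Omega$. If they all vanish, then $f_{2N}=g$ on an open set, and $\rho(2N)\le\rho$.

Otherwise, let $Q_c(z)$ be the nonzero homogeneous part of least degree $e\ge2$. By permutation symmetry, for every $i$ some monomial involving $z_i$ has a coefficient that is not identically zero. Since $\Omega$ is connected, we can fix $c$ such that $Q=Q_c$ involves every block. At $(c,\varepsilon z)$,
$$\partial_x\partial_{x'}(f_{2N}-g)=-\tfrac14\varepsilon^{e-2}\nabla^2Q(z)+O(\varepsilon^{e-1}).$$
Thus $\rho(2N)+\rho$ is at least the generic rank of $\nabla^2Q$.

*Step 4: this rank is at least $N$.* Choose $z$ where $\nabla^2Q$ has maximal rank and $\partial_{z_i}Q\ne0$ for all $i$. By Lemma 1, $\nabla Q$ is constant on $z+\ker\nabla^2Q(z)$. Evenness gives $\partial_{z_i}Q=0$ on $\{z_i=0\}$, so this affine space misses $\{z_i=0\}$. The projection of the kernel to the $i$th block is therefore not onto, and a nonzero linear form in $z_i$ annihilates the kernel. These $N$ forms are independent. Hence $\rho(2N)\ge N-\rho$. ∎

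*Proof of Proposition 1.* The first assertion follows from Lemma 4. Let $r=\infty$, so that $\rho(N)\to\infty$. Suppose that $\rho(N)<N/4$ for all large even $N$. For these $N$ we have $\rho(2N)<N/2<N-\rho(N)$, and Lemma 5 gives $\rho(2N)\le\rho(N)$. Then $\rho(2^jN)$ is bounded in $j$, a contradiction. Thus $\rho(2n)\ge n/2$ for infinitely many $n$, and Lemma 4 applies. ∎

## Appendix D. Proof of the width obstruction

*Proof of Proposition 2.* Let $1,\xi_1,\dots,\xi_m$ be a basis of $W$, and write $\xi=(\xi_1,\dots,\xi_m)$.

Say that a finite set *detects* a list of functions if no nontrivial combination of their gradients vanishes on the whole set. Any $M$ analytic functions that are independent modulo constants are detected by $M$ points, one from each of $M$ prescribed nonempty open sets. Indeed, no nontrivial combination of the gradients vanishes on an open set, so each new point can be chosen to shrink the space of vanishing combinations.

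*Step 1: a risk representation.* Choose $\nu\in\Sigma$ and $v_1,\dots,v_s\in T$ with $(H_\nu(v_i,v_j))_{ij}$ invertible. The functions $H_\nu(\cdot,v_j)$ are independent modulo $W$. Mixing $\nu$ with a small multiple of a member of large support gives $\mu^*\in\Sigma$ with three properties:

- the matrix $(H_{\mu^*}(v_i,v_j))_{ij}$ is invertible;
- the support of $\mu^*$ contains that of each $v_j$;
- this support detects the combined list $\xi_1,\dots,\xi_m,H_{\mu^*}(\cdot,v_1),\dots,H_{\mu^*}(\cdot,v_s)$.

For $t$ in a small ball $\Theta\subset\mathbb R^s$ about zero, put
$$\mu^t=\mu^*+\sum_jt_jv_j,\qquad \lambda(x,t)=\ell_{\mu^t}(x),\qquad \psi(x,t)=\partial_t\lambda(x,t).$$
The components $\psi_j(\cdot,t)=H_{\mu^t}(\cdot,v_j)$ form a basis of $N_{\mu^t}$. By (1), $\mu^t(\psi(\cdot,t))=0$. Differentiating this identity shows that $\mu^*(\partial_t\psi(\cdot,0))=-(H_{\mu^*}(v_i,v_j))_{ij}$ is invertible. By (3), every $\nu\in\Sigma$ satisfies
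$$\nu(\psi(\cdot,t))=0\quad\Longrightarrow\quad F(\nu)=\nu(\lambda(\cdot,t))\ \text{ and }\ N_\nu=N_{\mu^t}.\tag{6}$$

Let $k\geq1$ be at most the width. For large $S$, independent $k$-tuples are dense in $\Sigma_S^k$. Choose one whose members $\nu_i$ are close to $\mu^*$. The implicit function theorem gives $t^i\in\Theta$ with $\nu_i(\psi(\cdot,t^i))=0$. By (6), the $ks$ functions $\psi_j(\cdot,t^i)$ are independent modulo $W$.

*Step 2: datasets in the slice.* Write $\mu^*=\sum_lw_l\delta_{y_l}$ and $u(a,t)=\mu_a(\psi(\cdot,t))$. Split $n$ records into groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. In each group, allot a fraction $w_l+O(1/n)$ of the records to $y_l$. Place each record of the first group anywhere within $1/n$ of its atom. Place the records of the second group allotted to $y_l$ at $y_l+h_l$.

As $n\to\infty$, the map $h\mapsto\mu_a(\xi)$ converges in $C^1$ near zero, uniformly over placements of the first group. The limit has value $\mu^*(\xi)$ at zero and is a submersion there, by detection. Hence some $h=o(1)$ gives $\mu_a\in\Sigma$. Moreover, $u(a,\cdot)$ then converges in $C^1$ near zero to $t\mapsto\mu^*(\psi(\cdot,t))$. For $n\ge n_0$ we thus obtain a dataset $a^0$ and a point $t^0=o(1)$ such that:

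- $\mu_{a^0}\in\Sigma$ and $u(a^0,t^0)=0$;
- $\partial_tu(a^0,t^0)$ is invertible;
- $a\mapsto(\mu_a(\xi),u(a,t^0))$ is a submersion at $a^0$, again by detection.

The threshold $n_0$ depends neither on $k$ nor on the placement of the first group. Since $ks+m\le\lfloor n/2\rfloor$, we may place that group so that it detects the combined list of all $\xi_l$ and $\psi_j(\cdot,t^i)$.

Let $A_0$ be a small neighborhood of $a^0$ in $\{a:\mu_a\in\Sigma\}$. It is an analytic manifold, and
$$\text{the }ks\text{ covectors }d_au_j(a,t^i)\text{ are independent on }T_aA_0\text{ for all }a\in A_0.\tag{7}$$
For $a,b\in A_0$, let $t(a,b)$ be the solution near $t^0$ of $u(a,t)+u(b,t)=0$. By (6),
$$f_{2n}(a,b)=\tfrac12(\mu_a+\mu_b)\big(\lambda(\cdot,t(a,b))\big).\tag{8}$$

*Step 3: the adversary.* For a submanifold $A\subseteq A_0$, call $(A,a,t)$ *regular* if $d_au(a,t):T_aA\to\mathbb R^s$ is onto. This is an open condition on $(a,t)$. After shrinking $A_0$, both $(A_0,a,t(a,b))$ and $(A_0,b,t(a,b))$ are regular for all $a,b\in A_0$.

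Suppose that $A$ has codimension less than $k$ in $A_0$, and fix $a\in A$. The annihilator of $T_aA$ has dimension less than $k$. It therefore meets trivially one of the $k$ independent spaces $\langle d_au_j(a,t^i):j\le s\rangle$ in (7). So $(A,a,t^i)$ is regular for some $i$. By analyticity in $t$,
$$(A,a,t)\text{ is regular for a dense set of }t\in\Theta.\tag{9}$$

Assume that a protocol has cost less than $k$. We maintain submanifolds $A,B\subseteq A_0$ and a point $(a,b)\in A\times B$ with these properties:

- the transcript so far is constant on $A\times B$;
- the total codimension of $A$ and $B$ is at most the number of messages sent;
- both $(A,a,t(a,b))$ and $(B,b,t(a,b))$ are regular.

Initially $A=B=A_0$. Suppose that the first client speaks; the other case is symmetric. Lemma 3 gives $A'\subseteq A$, of codimension at most one, on which its message is constant. We can take a point $a'\in A'$ so close to $a$ that $(B,b,t(a',b))$ is still regular. Then $b'\mapsto t(a',b')$ is a submersion on $B$ at $b$. By (9), there is $b'\in B$ arbitrarily close to $b$ for which $(A',a',t(a',b'))$ is regular. Regularity for $B$ persists at $b'$. Thus $A',B,a',b'$ have the three properties.

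At the end, $f_{2n}$ is constant on $A\times B$. But (8) shows that its mixed derivative in directions $\dot a\in T_aA$ and $\dot b\in T_bB$ is
$$\tfrac12\,d_au(\dot a)\cdot d_bt(\dot b).$$
Both factors range over all of $\mathbb R^s$, a contradiction. ∎

## Appendix E. Proofs for the construction

### E.1 Linear queries in finite dimension

Let $f$ be analytic on an open convex set $\Omega\subseteq\mathbb R^p$. A *section* is a nonempty intersection of $\Omega$ with an affine subspace. Definition 5 and Lemma 2 apply to sections, with $\nabla^2f$ in place of $H$.

A subset of $\Omega$ has *depth* zero if $f$ is constant on it. It has depth at most $K$ if its intersections with the level sets of some linear form all have depth at most $K-1$. Depth is thus the number of adaptive linear queries needed to determine $f$. It does not increase on passing to a subset.

**Lemma 6.** *The width of a section $B$ is at most the depth of any nonempty relatively open subset of $B$.*

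*Proof.* Work in the affine hull of $B$. Let $s>0$ be the rank, and suppose that an independent $k$-tuple exists. Shrink the given open set so that $\nabla f$ is a submersion from it onto an $s$-dimensional manifold $Y$. Then $N_\nu=T_{\nabla f(\nu)}Y$. Independent tuples are dense, so every nonempty open subset of $Y$ contains $k$ points with independent tangent spaces. A space of dimension less than $k$ meets one of these tangent spaces trivially.

Consider a strategy with fewer than $k$ queries, and let $V$ be the span of the queries made so far. We maintain a point $\nu$, consistent with all answers, such that $N_\nu\cap V=0$. This condition says that $V^\perp+\ker\nabla^2f(\nu)$ is the whole direction space. Hence the gradients at consistent points cover a neighborhood of $\nabla f(\nu)$ in $Y$.

When a query enlarges $V$, choose a point of this neighborhood whose tangent space meets the enlarged space trivially. Replace $\nu$ by a consistent preimage of that point, and answer according to it. At the end, the Hessian at $\nu$ still has rank $s$ on $V^\perp$. So $f$ is not constant on the consistent points. ∎

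**Lemma 7.** *Let $q_j\to q$ in $\Omega$, and let linear subspaces $L_j$ converge to $L$ in a Grassmannian. If every $\Omega\cap(q_j+L_j)$ has depth at most $K$, then so does $\Omega\cap(q+L)$.*

*Proof.* Every $q'\in\Omega\cap(q+L)$ is a limit of points $q_j'\in\Omega\cap(q_j+L_j)$. This proves the case $K=0$. For $K>0$, let $L_j'\subseteq L_j$ be the kernel of the first query. Along a subsequence, $L_j'$ converges to a subspace $L'\subseteq L$ of codimension at most one. By induction, applied to $q_j'$ and $L_j'$, every $\Omega\cap(q'+L')$ has depth at most $K-1$. ∎

**Lemma 8 (Continuation).** *Suppose that $\nabla^2f$ has rank at most $r$, and that a nonempty open set $\Omega_0\subseteq\Omega$ has depth at most $K$. Then $\Omega$ has depth at most $1+KR$.*

*Proof.* By a *family* we mean the sections
$$B_z=\Omega\cap(q_z+\operatorname{im}A_z),\qquad z\in Z,$$
where $Z$ is a connected open subset of a Euclidean space, the point $q_z\in\Omega$ and the matrix $A_z\in\mathbb R^{p\times p}$ are analytic in $z$, and $q_z\in\Omega_0$ for some $z$. We prove by induction on $s$ that, if all members of a family have rank at most $s$, then all have depth at most $K_s=1+Ks(s+1)/2$. A constant family with $A_z=I$ then gives the lemma.

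If $s=0$, then $f$ is affine on each member, and one query suffices. Suppose that the largest rank is exactly $s>0$. Define
$$Z_j=\{(z,u_1,\dots,u_j):\ q_z+A_zu_i\in\Omega\text{ for all }i\}.$$
This set is open. It is connected because its fibers over $Z$ are convex and contain zero. On $Z_j$, let $M_j$ be the vertical stack of the matrices
$$A_z^\top\nabla^2f(q_z+A_zu_i)A_z,\qquad i\le j.$$
Its rank is at most $js$. Equality holds exactly when $B_z$ has rank $s$ and the points $q_z+A_zu_i$ are independent in $B_z$.

Let $k\ge1$ be the largest $j$ for which equality occurs. It then occurs on a dense open subset of $Z_k$, and in particular over some $z$ with $q_z\in\Omega_0$. Lemma 6 gives $k\le K$.

On $Z_k$, write the characteristic polynomial of $M_k^\top M_k$ as $\tau^{p-ks}\chi(\tau)$, and put $\Pi=\chi(M_k^\top M_k)$. The matrix $\Pi$ is analytic and equals $\chi(0)$ times the orthogonal projection onto $\ker M_k$. Its image is $\ker M_k$ where $M_k$ has rank $ks$, and it vanishes elsewhere.

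Define a new family on $Z_{k+1}$, with point $q_z+A_zu_{k+1}$ and matrix $A_z\Pi$. Where $\Pi=0$, its members are points. Where $\Pi\ne0$, varying $u_{k+1}$ gives all sections cut from $B_z$ by the $ks$ forms of a maximal independent family. By Lemma 2, all new members have rank less than $s$. By induction, they have depth at most $K_{s-1}$.

Therefore $B_z$ has depth at most $ks+K_{s-1}\le K_s$ for a dense set of $z$. Approach any other $z$ by such parameters $z_j$. Along a subsequence, $\operatorname{im}A_{z_j}$ converges to a space containing $\operatorname{im}A_z$. Lemma 7 completes the induction. ∎

### E.2 Uniform width

*Proof of Proposition 3.* We construct a query strategy on an open set of answers and then extend it by Lemma 8. A *local strategy* consists of an open box $O\subseteq\mathbb R^m$ and analytic functions $\xi_j(\cdot\,;y)$, for $j\le m$ and $y\in O$, such that:

- $\xi_j(x;y)$ depends on $y$ only through $y_1,\dots,y_{j-1}$, and is continuous in $y$ for each $x$;
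- $1,\xi_1(\cdot\,;y),\dots,\xi_m(\cdot\,;y)$ are linearly independent;
- $\Sigma(y)=\{\nu\in\mathcal P:\nu(\xi_j(\cdot\,;y))=y_j\text{ for all }j\}$ is an interior slice.

We start with $m=0$ and the slice $\mathcal P$.

*Persistence.* Fix $y^0\in O$. For large $S$, the equations defining $\Sigma(y^0)$ have full rank on $\mathbb R^S$. Their affine solution space therefore varies continuously for $y$ near $y^0$. Orthogonal projection carries a member with support $S$ to members of $\Sigma(y)$ with support $S$, continuously in $y$. Direction vectors can be carried along in the same way.

A lower bound on rank, or the independence of a family, is witnessed by a nonzero determinant with entries $H_{\nu_i}(v,v')$. After a small perturbation within $\Sigma(y^0)$, the measures $\nu_i$ have support $S$, and the determinant remains nonzero for nearby $y$. Thus rank is lower semicontinuous in $y$. Where rank is constant, width is lower semicontinuous too.

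*Extension.* Since rank is bounded, we can shrink $O$ so that it has a constant value $s$. Suppose that $s>0$. The closed sets $\{y:\operatorname{width}\Sigma(y)\le j\}$, for $j\in\mathbb N$, cover $O$. By Baire's theorem, width is bounded on a smaller box. Near a point $y^0$ where it is largest in that box, it has a constant value $k$.

Near $y^0$, persistence gives continuous maximal independent families $\nu_i(y)$ and bases $H_{\nu_i(y)}(\cdot,v_{ij}(y))$. Append these $ks$ functions to the strategy. They are independent modulo the previous ones, and by Lemma 2 the slices they cut have rank less than $s$. Choose a member of $\Sigma(y^0)$ whose support separates the enlarged function space. The projection argument shows that a small box around its vector of answers gives a new local strategy.

After at most $r$ extensions, all slices of the strategy have rank zero. If interior widths are at most $C$, the final length satisfies $m\le C(r+\dots+1)=CR$.

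*Conclusion.* Fix $y^0$ in the final box. For large $S$, choose $\mu\in\Sigma(y^0)$ with support $S$. For $\mu'\in\mathcal P_S$ near $\mu$, the successive queries $y_j=\mu'(\xi_j(\cdot\,;y))$ produce a point $y\in O$, and $F$ is affine on $\Sigma(y)$. A neighborhood of $\mu$ in $\mathcal P_S$ thus has depth at most $m+1$. Apply Lemma 8 to a convex neighborhood of $\mathcal P_S$ in its affine hull. It shows that $\mathcal P_S$ has depth at most
$$K=1+(m+1)R,$$
independently of $S$.

Now let $\Sigma$ be any slice with an independent $k$-tuple. For large $S$, the tuple is independent in $\Sigma_S$. The relative interior of $\Sigma_S$ lies in $\mathcal P_S$, so its depth is at most $K$. Lemma 6 gives $k\le K$. ∎

### E.3 The program

*Proof of Proposition 4.* The first round also sums the constant one, so that sums can be converted to means. The empirical distribution $\mu$ always belongs to the current slice. A round at rank $s>0$ uses at most $Ks$ coordinates and lowers the rank, by Lemma 2. At rank zero, (3) gives $F(\mu)=\mu(\ell_\nu)$. This proves correctness and the bounds on rounds and dimension.

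It remains to bound the description of the functions. Let $W$ define the current slice, and note that $\dim W+s\le D$. By Carathéodory's theorem, each $\nu_i$ can be replaced by a measure with at most $D$ atoms and the same means on $W$ and on $s$ functions spanning $N_{\nu_i}$. By (3), this does not change $N_{\nu_i}$. The final measure $\nu$ can likewise be taken with at most $D$ atoms.

The vertices of every $\Sigma_S$ have at most $\dim W$ atoms. Hence $T$ is spanned by vectors with at most $2D$ atoms, and the $v_{ij}$ can be chosen among them. Evaluating $H_{\nu_i}(x,v_{ij})$ therefore involves at most $3D+1$ records.

The shared state stores the previous answers and these atoms and weights, padded to a fixed shape. Fix the server's choices as functions of the answers, and use zero for unused coordinates and invalid states. Each client function is analytic in its record, so Definition 2 is satisfied. ∎

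## Appendix F. Proofs of the theorem and its consequences

*Proof of Theorem 1.* Condition 1 gives $C_F(n)\le2D$, and hence conditions 2 and 3. Either of these gives $r<\infty$ by Proposition 1. Either also excludes an interior slice of infinite width, since Proposition 2 would give a linear lower bound for all large $n$. Thus each implies condition 4. Propositions 3 and 4 show that condition 4 implies condition 1.

Finally, Propositions 1 and 2 bound $r$ and all interior widths by $C$. Propositions 3 and 4 then give $D\le2+(1+R+CR^2)R$. ∎

*Proof of Corollaries 1 and 2.* The first follows from Example 1 and Theorem 1. For the second, reveal every upload to both clients. All merges and broadcasts are functions of this transcript, and each private state is a function of the transcript and the client's own data. The algorithm is therefore a protocol in the sense of Definition 3. ∎

*Proof of Corollary 3.* The first bound in Lemma 4 needs correctness only on a nonempty open set of inputs, because the rank bound extends by analyticity. The adversary of Appendix D can start in any nonempty open subset of $A_0\times A_0$.

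In either manifold, take a small compact coordinate box. Its analytic chart and the restriction of $f_{2n}$ are definable in $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal (van den Dries and Miller, 1994). By Fubini's theorem, some coin value succeeds on a subset of the box with positive measure. This subset is definable, so it has nonempty interior. Propositions 1 and 2 therefore hold for the randomized cost, and the proof of Theorem 1 is unchanged. ∎

**The restriction to infinitely many sample sizes.** For scalar records, let
$$h_m(\mu)=\det\big(\mu(x^{i+j})\big)_{0\le i,j<m}.$$
This determinant vanishes on measures with fewer than $m$ atoms. Take an increasing sequence with $m_{j+1}/m_j\to\infty$, and put $F=\sum_jh_{m_j}$. The sum is finite for each number of atoms, so $F$ is an analytic statistic. If $2n<m_{j+1}$, sending moments gives $C_F(n)\le4m_j$. Hence $\liminf_nC_F(n)/n=0$.

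On $m_j$ distinct atoms, $F$ is a polynomial in the weights. By the Cauchy–Binet formula, its leading form is a nonzero multiple of $\prod_iw_i$. Where no $w_i$ vanishes, the Hessian of this form is a definite matrix plus a matrix of rank one. Its restriction to $\sum_iw_i=0$ thus has rank at least $m_j-2$, and the same lower bound holds for the generic Hessian of $F$ on the simplex. So $r=\infty$, and no sum program computes $F$.
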